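\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\G}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Tikhonov regularization for a fixed solution]
{On Tikhonov Regularization for a Fixed Solution:\\
Exact Constants on Lipschitz, Monotone\\ and Bounded Variation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

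\begin{abstract}
We consider a convolution equation with Gaussian white noise whose solution may not change with the noise level. A priori information restricts the distribution of a derivative of the solution. We find the sharp asymptotics of the minimax $L_2$-risk averaged over noise levels, and of the logarithmic length of the set of levels at which one solution can remain difficult. The constant is the value of a control problem for continuous martingales. We compute it in closed form for Lipschitz, monotone, convex and bounded variation functions. On all these classes it is attained by Tikhonov regularization with a locally chosen parameter and a thresholded high-frequency correction.
\end{abstract}

\subjclass[2020]{62G05, 62C20, 65R30, 60G44}
\keywords{Tikhonov regularization, linear inverse problem, exact minimax constant, superefficiency, shape constraints, martingale control}

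\maketitle

\section{\bf Introduction}

The Tikhonov regularization algorithm (TRA) \cite{tik} is usually justified by its rates of convergence. Ermakov \cite{er1,er2} proved more: it attains the exact minimax constant on a ball of the Besov space $B^r_{2\infty}$. His proof has an unusual feature, namely that the extremal solution does not depend on the noise level $\epsilon$. In Pinsker's theorem \cite{pin}, and in the standard lower bounds for Lipschitz, monotone or bounded variation functions, a new worst solution is built for every $\epsilon$. An actual equation has only one solution.

In this paper we determine what remains of the minimax risk on the classical function classes when the solution is held fixed, and we show that TRA attains it. For instance, let a function with Lipschitz constant $L$ be observed directly. Measure with $d\epsilon/\epsilon$ the set of noise levels at which the risk exceeds $\delta\epsilon^{4/3}$. For the best estimator and the worst function this set has measure
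\[
\frac{64L^2}{81\sqrt3\,\pi}\,\delta^{-3}(1+o(1)),\qquad \delta\to0 .
\]

The mechanism is the following.
\vskip 0.2cm
The averages of a derivative of the solution over shrinking intervals form a martingale, with the logarithm of the scale as time. A priori information restricts its terminal value.
\vskip 0.2cm
Each noise level sees one moment of this time. At that moment the risk of locally tuned TRA is a power of the volatility of the martingale.
\vskip 0.2cm
The least favourable solution is a Gaussian cascade whose volatility is optimally controlled. Unlike the least favourable solutions on ellipsoids, it is in general neither Gaussian nor spatially homogeneous.
\vskip 0.2cm

Explicit minimax constants under $L_2$-loss are available mainly for sets defined by quadratic constraints \cite{pin,er1,ts}; see \cite{al,ab} for recent refinements. For wavelet Besov bodies the asymptotics is given by an implicit extremal problem \cite{dj98}. For H\"older balls there are explicit constants under sup-norm loss \cite{kor,don94}. We know of no earlier closed formula for an $L_2$ minimax constant on Lipschitz, monotone, convex or bounded variation classes. Our constants concern a fixed solution, and we make no claim about the classical constant for a single noise level.

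Brown, Low and Zhao \cite{blz} showed that the minimax risk can be beaten at every fixed function; see also \cite[Section 3.8]{ts}. Lower bounds for a fixed function were obtained, at the level of rates, in \cite{agk,fr}. The results below measure this superefficiency exactly.

Several tools are borrowed. The choice of a parameter by unbiased risk estimation follows \cite{cgpt}, and the idea of a local choice follows \cite{lms}. Viewing a function as a martingale across scales is classical in analysis, see for example \cite{mak}. The control problem for a bounded martingale was solved by Backhoff-Veraguas and Zhang \cite{bz}, in connection with prediction markets.

Below $C$ stands for positive constants that may change from line to line. A subscript indicates a dependence that matters.

\section{\bf Main Results}

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the norm of the real space $L_2(\mathbb T)$. Write $f_j$ for the Fourier coefficients of $f$ and put $\omega_j=2\pi j$. The operator $\Phi(D)$ multiplies $f_j$ by $\Phi(\omega_j)$. We observe
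\[
Y=Ax+\epsilon\xi,\qquad 0<\epsilon\le1,
\]
where $\xi$ is Gaussian white noise and $(Ax)_j=a_jx_j$, $a_{-j}=\bar a_j$.

\smallskip
\noindent{\bf A.} All $a_j$ are nonzero, and $|a_j|=|\omega_j|^{-\gamma}(1+o(1))$ as $|j|\to\infty$, with $\gamma\ge0$.
\smallskip

Fix $r>0$ and put
\[
\beta=2r+2\gamma+1,\qquad \theta=\frac{2\gamma+1}{\beta}\in(0,1).
\]
The derivative $x^{(r)}$ has coefficients $(i\omega_j)^rx_j$, where $(i\omega)^r=|\omega|^re^{i\pi r\sign(\omega)/2}$. Regard functions on $\mathbb T$ as random variables under Lebesgue measure. A priori information has the form
\[
x\in X(\G)=\{x\in L_2:\ x^{(r)}\in L_1,\ \Law(x^{(r)})\in\G\},
\]
where $\G$ is a nonempty set of centered laws on $\mathbb R$ with two properties.

\smallskip
\noindent{\bf B1.} If the law of a random variable is in $\G$, then so is the law of each of its conditional expectations.

\noindent{\bf B2.} $\sup_{\mu\in\G}\int|z|^p\mu(dz)<\infty$ for some $p\in[1,2]$ with $p>2\theta$.
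\smallskip

Any system of bounds $\int\Phi(x^{(r)})\,dt\le1$ with convex $\Phi$ satisfies B1. The inequality $p>2\theta$ describes the usual dense zone \cite{don95}, in which the minimax rate is $\epsilon^{2(1-\theta)}$.

Let $\mathcal M$ be the class of continuous square integrable martingales $(M_u)_{0\le u\le1}$, on arbitrary filtered spaces, with $M_0=0$ and $d\langle M\rangle_u=\sigma_u^2\,du$, $\sigma_u\ge0$. Define
\begin{equation}\label{kappa}
\kappa=\sup\Big\{\E\int_0^1\sigma_u^{2\theta}du:\ M\in\mathcal M,\ \Law(M_1)\in\G\Big\},
\qquad
K=\frac{(\pi\beta/2)^\theta}{\beta\sin\pi\theta}\,\kappa .
\end{equation}
The inequalities of Jensen, Burkholder--Davis--Gundy and Doob give
\[
\E\int_0^1\sigma_u^{2\theta}du\le C\,\E\sup_u|M_u|^{2\theta}\le C(\E|M_1|^p)^{2\theta/p},
\]
so $\kappa$ is finite. We exclude the trivial case $\kappa=0$.

An estimator is a jointly measurable family $\hat x=\{\hat x_\epsilon(Y)\}_{0<\epsilon\le1}$. Put
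\[
\rho_\epsilon(\hat x,x)=\epsilon^{-2(1-\theta)}\E_x\|\hat x_\epsilon-x\|^2,\qquad \nu(d\epsilon)=d\epsilon/\epsilon .
\]
The first theorem gives one solution that is difficult at nearly all noise levels in a long range.

\begin{thm}\label{t1}
Assume A, B1, B2. For every $\delta>0$, as $T\to\infty$,
\[
\sup_{\hat x}\inf_{x\in X(\G)}\frac1T\int_{e^{-T}}^1
\PP_x\Big(\|\hat x_\epsilon-x\|^2<(K-\delta)T^{-\theta}\epsilon^{2(1-\theta)}\Big)\nu(d\epsilon)\to0 .
\]
\end{thm}

We now define local TRA. It uses $A$, $r$, $T$ and two integers $\Lambda,\ell\ge4$, and it does not use $\G$. Put
\begin{equation}\label{Sk}
S=2T/\beta,\qquad k=(\epsilon^2S)^{-1/\beta},\qquad \Lambda_l=2^l\Lambda .
\end{equation}
Fix an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\chi_l=\chi(D/(\Lambda_lk))$, $l\ge0$. The minimizer of the Tikhonov functional
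\[
\|Ax-\chi_0Y\|^2+h^\beta\sum_j|a_j|^2|\omega_j|^\beta|x_j|^2
\]
is
\[
x^h=(1+|hD|^\beta)^{-1}A^{-1}\chi_0Y .
\]
As in \cite{er1}, the penalty has order $r+1/2$. The parameter runs through the values $h=v/k$ with $v\in\Gamma=\{0,\Lambda^{-3},2\Lambda^{-3},\dots,\Lambda\}$.

If $k\ge\ell$, split $\mathbb T$ into equal dyadic intervals $J$ with $\ell/(2k)<|J|\le\ell/k$. For $t\in J$ let $h(t)$ be the smallest minimizer of the unbiased risk criterion
\[
U_J(h)=\int_J(x^h-x^0)^2\,dt+2|J|\Cov(x^h(0),x^0(0)).
\]
The covariance here does not depend on $x$. If $k<\ell$, put $h(t)=0$. Local TRA is
\begin{equation}\label{tra}
\tilde x_\epsilon(t)=x^{h(t)}(t)+\sum_{l\ge1}\soft\big(y_l(t),\,s_l\log\Lambda_l\big),
\end{equation}
where $y_l=A^{-1}(\chi_l-\chi_{l-1})Y$, $s_l^2=\Var y_l(t)$ and $\soft(y,a)=\sign(y)(|y|-a)_+$. The series takes care of rare singularities such as jumps.

\begin{thm}\label{t2}
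Assume A, B1, B2. Then
\[
\limsup_{\Lambda\to\infty}\ \limsup_{\ell\to\infty}\ \limsup_{T\to\infty}\
\sup_{x\in X(\G)}\ \sup_{\mathcal E}\ T^{\theta-1}\int_{\mathcal E}\rho_\epsilon(\tilde x,x)\,\nu(d\epsilon)\le K,
\]
where $\mathcal E$ runs through all Borel subsets of $(0,1]$ with $\nu(\mathcal E)\le T$.
\end{thm}

\begin{cor}\label{c1}
Assume A, B1, B2. Then
\begin{align}
\inf_{\hat x}\sup_{x\in X(\G)}\frac1T\int_{e^{-T}}^1\rho_\epsilon(\hat x,x)\,\nu(d\epsilon)
&=KT^{-\theta}(1+o(1)),&&T\to\infty,\label{av}\\
\inf_{\hat x}\sup_{x\in X(\G)}\nu\{\epsilon\le1:\ \rho_\epsilon(\hat x,x)>\delta\}
&=(K/\delta)^{1/\theta}(1+o(1)),&&\delta\to0.\label{len}
\end{align}
Local TRA with slowly growing $\Lambda$ and $\ell$ attains both asymptotics.
\end{cor}

\begin{proof}
Relation \eqref{av} is immediate from the two theorems. Fix a small $\eta>0$. Define $T$ by $(1-\eta)(K-\eta)T^{-\theta}=\delta$. For any $\hat x$, Theorem \ref{t1} gives an $x$ with $\rho_\epsilon>\delta$ on a set of measure at least $T(1-o(1))$. Now define $T$ by $(K+\eta)T^{-\theta}=\delta$. By Theorem \ref{t2}, for suitable $\Lambda,\ell$ and small $\delta$ the inequality $\rho_\epsilon(\tilde x,x)>\delta$ cannot hold on a set of measure $T$. This proves \eqref{len}.
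\end{proof}

The risk is lower semicontinuous in $x\in L_2$. By Fatou's lemma, all these statements therefore hold also for the $L_2$-closure of $X(\G)$.

It is convenient to write $\kappa=P_*^{\theta}$, so that $P_*$ is an effective squared radius of the class. Let $\mathrm B$ be the beta function.

\begin{thm}\label{t3}
The effective squared radius has the following values.
\begin{itemize}
\item[(a)] For the class $\|x^{(r)}\|_\infty\le L$,
\[
P_*=\frac{4\theta L^2}{I_\theta^2},\qquad
I_\theta=\int_0^1\Big(\int_z^1y^{1-1/\theta}dy\Big)^{-1/2}dz .
\]
\item[(b)] For the class $x^{(r)}\ge-L$ and $\theta<1/2$,
\[
P_*=\frac{L^2}{1-2\theta}.
\]
\item[(c)] For the class $\|x^{(r)}\|_1\le L$ and $\theta<1/2$,
\[
P_*=\frac{1-2\theta}{4}\,\mathrm B\Big(\frac12,\frac12-\theta\Big)^2L^2 .
\]
\item[(d)] For the class $\|x^{(r)}\|_q\le L$, $1<q<\infty$, and $\theta=1/2$,
\[
P_*=L^2(\E|Z|^{q'})^{2/q'},\qquad Z\sim N(0,1),\quad q'=q/(q-1).
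\]
\end{itemize}
\end{thm}

For comparison, on the ellipsoid $\|x^{(r)}\|_2\le L$ there is nothing to control. By Jensen's inequality constant volatility is optimal, and $P_*=L^2$.

\begin{ex}
Let $A$ be the identity and $r=1$. Then $\theta=1/3$, $I_\theta=\pi/2$ and $K^3=4\pi P_*/(27\sqrt3)$. We obtain
\[
\begin{array}{l|c|c}
\text{class}&P_*/L^2&K/L^{2/3}\\ \hline
\text{Lipschitz constant at most }L&16/(3\pi^2)&\approx0.526\\
\text{nondecreasing on }[0,1],\ f(1)-f(0)\le L&3&\approx0.931\\
\text{total variation on }\mathbb T\text{ at most }L&\mathrm B(1/2,1/6)^2/12&\approx1.059
\end{array}
\]
The second class is the closure of the set of functions $x(t)+Lt$ with periodic $x$ and $x'\ge-L$. In the same way, (b) with $r=2$ covers convex functions on $[0,1]$ with $f(0)=f(1)$ and $f'(1)-f'(0)\le L$. For them $\theta=1/5$ and $P_*=5L^2/3$.
\end{ex}

\begin{ex}
Let $\gamma=1/2$, as for Abel's equation, and let the solution have Lipschitz constant at most $L$. Then $\theta=1/2$, $I_\theta=\sqrt\pi$, and
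\[
\inf_{\hat x}\sup_x\ \nu\{\epsilon\le1:\ \E_x\|\hat x_\epsilon-x\|^2>\delta\epsilon\}=\frac{L^2}{4\delta^2}(1+o(1)).
\]
\end{ex}

\section{\bf Proof of Theorem \ref{t1}}

In this section and the next we use $k$ from \eqref{Sk} as the variable instead of $\epsilon$. Put
\[
R_k=\epsilon^2k^{2\gamma+1}=\frac{k^{-2r}}S,\qquad m(dk)=\frac{dk}{Sk},\qquad
c_*=\frac{\pi^\theta}{\beta\sin\pi\theta}.
\]
The change of variable takes $\nu/T$ to $m$, and $KT^{-\theta}\epsilon^{2(1-\theta)}=c_*\kappa R_k$.

Fix $\eta>0$. By Markov's inequality it suffices to find, for all large $T$, a prior on $X(\G)$ such that every estimator satisfies
\begin{equation}\label{goal}
\int\E\big(c_*\kappa-R_k^{-1}\|\hat x_\epsilon-x\|^2\big)_+m(dk)\le3\eta .
\end{equation}
The integral is over the range corresponding to $e^{-T}\le\epsilon\le1$. Below $o(1)$ refers to $T\to\infty$ with all other parameters fixed. It is uniform in $k$ and in the estimator.

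\subsection*{Step 1. The martingale}
Take a nearly optimal $M$ in \eqref{kappa}. Let $\mu=\Law(M_1)$ and $f(u)=\E\sigma_u^{2\theta}$. Pass to the deterministic time $\int_0^uw$, where $w=f^{1/\theta}/\int_0^1f^{1/\theta}$. The volatility vanishes where $w=0$, and elsewhere its square becomes $\sigma^2/w$. After this change $\E\sigma_u^{2\theta}$ equals the constant $(\int f^{1/\theta})^\theta\ge\int f$ for almost all $u$.

For $b>1$ put
\[
F_b(\sigma)=\mathbf 1\{1/b<\sigma<b\}\,\frac1\pi\int_{1/b}^b\frac{v^{2\gamma}\,dv}{1+v^\beta/(\pi\sigma^2)} .
\]
This function is bounded and lower semicontinuous, and it increases to $c_*\sigma^{2\theta}$ as $b\to\infty$. Hence we can fix $M$ and $b$ so that
\[
\int_0^1(c_*\kappa-\E F_b(\sigma_u))_+du<\eta .
\]

Let $\Lambda>2b$ and $\tau>0$. They will be chosen at the end, in this order. On an extended space write $dM=\sigma\,dW$ with a Brownian motion $W$. Put $\bar\sigma_1=0$ and, for $2\le i\le n$,
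\[
\bar\sigma_i=\min\Big(n,\ n\int_{(i-2)/n}^{(i-1)/n}\sigma_u\,du\Big),\qquad
Z_i=\sqrt n\,(W_{i/n}-W_{(i-1)/n}).
\]
Let $\bar M=n^{-1/2}\sum_{i=2}^n\bar\sigma_iZ_i$. The step process with values $\bar\sigma_i$ converges to $\sigma$ in $L_2(du\times\PP)$ as $n\to\infty$. So we can fix $n$ with
\begin{equation}\label{disc}
\E(\bar M-M_1)^2\le\tau,\qquad \frac1n\sum_{i=1}^n(c_*\kappa-\E F_b(\bar\sigma_i))_+<\eta .
\end{equation}

\subsection*{Step 2. The prior}
Let $N=[e^{S/n}]$ and $H_N=\sum_{l\le N}1/l$, so that $nH_N/S\to1$. Cells of generation $i\ge1$ are the intervals of the uniform partition of $\mathbb T$ with step $N^{1-i}$. Let $t_I$ be the left end of a cell $I$. For $\alpha=(I,l,s)$ with $1\le l\le N$ and $s\in\{0,1\}$, put
\[
\omega_\alpha=2\pi l/|I|,\qquad
\phi_\alpha(t)=(2/|I|)^{1/2}\cos\big(\omega_\alpha(t-t_I)-s\pi/2\big)\mathbf 1_I(t).
\]
Let $\phi^*_\alpha$ be the same function with its phase decreased by $\pi r/2$. Within one generation, each of the two systems is orthonormal. With independent standard Gaussian variables $z_\alpha$ define
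\[
G_I=\sum_{l,s}\Big(\frac{\pi}{H_N\omega_\alpha}\Big)^{1/2}z_\alpha\phi_\alpha .
\]
For $t,t'\in I$ we have $G_I(t)\sim N(0,1)$, and $\E(G_I(t)-G_I(t'))^2\le C/H_N$ if $|t-t'|\le|I|/N$.

Attach volatilities to cells recursively, starting from $\sigma_{\mathbb T}=0$. Let $I$ be a cell of generation $i\ge2$ with ancestors $I_1\supset\dots\supset I_i=I$. Using fresh independent randomness, draw $\sigma_I$ from the conditional law of $\bar\sigma_i$ given
\[
(\bar\sigma_j,Z_j)=\big(\sigma_{I_j},\,G_{I_j}(t_{I_{j+1}})\big),\qquad 2\le j<i .
\]
Let $I_i(t)$ be the cell of generation $i$ containing $t$, and put
\[
g(t)=\frac1{\sqrt n}\sum_{i=2}^n\sigma_{I_i(t)}G_{I_i(t)}(t),\qquad
\bar g(t)=\frac1{\sqrt n}\sum_{i=2}^n\sigma_{I_i(t)}G_{I_i(t)}(t_{I_{i+1}(t)}).
\]
Then $\E\|g-\bar g\|^2=o(1)$. For each $t$, the variable $\bar g(t)$ is distributed as $\bar M$, and $\sigma_{I_i(t)}$ is distributed as $\bar\sigma_i$.

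The constructions inside the $N$ cells of generation $2$ are independent. Hence, in mean square,
\begin{equation}\label{lln}
\sum_{I\text{ of generation }i}|I|F_b(\sigma_I)\to\E F_b(\bar\sigma_i).
\end{equation}
For the same reason $\int F(\bar g)\,dt\to\E F(\bar M)$ in mean square, for bounded continuous $F$ and for $F(z)=z^2$. So the quadratic Wasserstein distance between the law of $\bar g$ under Lebesgue measure and the law of $\bar M$ tends to zero in mean square.

Let $g^*$ be the function with law $\mu$ whose values are ordered in the same way as those of $\bar g$, ties being broken from left to right. The monotone coupling is optimal on the line, so \eqref{disc} gives
\begin{equation}\label{close}
\E\|g^*-g\|^2\le\tau+o(1).
\end{equation}
The prior is the law of the function $x$ with $x_0=0$ and $x^{(r)}=g^*$. It is concentrated on $X(\G)$, and $\|g^*\|^2=\E M_1^2$.

\subsection*{Step 3. What one noise level sees}
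Call $k$ regular if
\[
N^{i-1}e^{\sqrt S}\le k\le N^ie^{-\sqrt S}
\]
for some $1\le i\le n$. The regular $k$ with a given $i$ have $m$-measure at most $1/n$. The other $k$ in \eqref{goal} have measure $o(1)$. From now on $k$ is regular, $i$ is its index, and integrals are over regular $k$.

Let $\Pi$ be the Fourier projection on the band $k/\Lambda\le|\omega|\le\Lambda k$. Call $\alpha=(I,l,s)$ active if $I$ is of generation $i$ and $\omega_\alpha$ is in this band. Put
\[
\zeta_\alpha=\sigma_I\Big(\frac{\pi}{nH_N\omega_\alpha^{2r+1}}\Big)^{1/2}z_\alpha,\qquad
x^{[k]}=\sum_{\alpha\text{ active}}\zeta_\alpha\phi^*_\alpha .
\]
Let $\Theta(\omega)$ be the symbol of $r$-fold integration on the band and zero outside it, so that $\Pi x=\Theta(D)g^*$. We claim that
\begin{equation}\label{band}
\E\|\Theta(D)g-x^{[k]}\|^2\le Ck^{-2r}e^{-\sqrt S/2}=o(R_k).
\end{equation}
The coefficients of the functions $\phi_\alpha$ in $g$ are uncorrelated, and the sum of their variances is bounded. So it is enough to estimate
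\[
d_\alpha=\big\|\Theta(D)\phi_\alpha-\mathbf 1\{\alpha\text{ active}\}\,\omega_\alpha^{-r}\phi^*_\alpha\big\|^2 .
\]
Note that $d_\alpha\le Ck^{-2r}$ for all $\alpha$.

If $I$ is of generation greater than $i$, then $\phi_\alpha$ has a primitive of norm at most $|I|\le e^{-\sqrt S}/k$. Thus $d_\alpha\le Ck^{-2r}e^{-2\sqrt S}$.

Let $I$ be of generation at most $i$, and put $d=ke^{-\sqrt S/2}$. Write $\phi_\alpha=\operatorname{Re}\varphi$, where $\varphi$ is a constant multiple of $\exp(\sqrt{-1}\,\omega_\alpha t)\mathbf 1_I(t)$. Since $|\varphi_j|\le C|I|^{-1/2}|\omega_j-\omega_\alpha|^{-1}$, we have
\begin{equation}\label{leak}
\sum_{|\omega_j-\omega_\alpha|>d}|\varphi_j|^2\le\frac C{d|I|}\le Ce^{-\sqrt S/2}.
\end{equation}
Generations below $i$ have $\omega_\alpha=o(k)$, so in all cases
\[
\operatorname{Re}(\Theta(\omega_\alpha)\varphi)=\mathbf 1\{\alpha\text{ active}\}\,\omega_\alpha^{-r}\phi_\alpha^* .
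\]
If $\omega_\alpha$ is farther than $d$ from both ends of the band, then $|\Theta(\omega)-\Theta(\omega_\alpha)|\le Ck^{-r}d/k$ for $|\omega-\omega_\alpha|\le d$. Together with \eqref{leak} this gives $d_\alpha\le Ck^{-2r}e^{-\sqrt S/2}$. The coefficients of the remaining $\alpha$ have total variance at most $Cd/k$. This proves \eqref{band}.

Put $\Delta(k)=\E\|\Pi x-x^{[k]}\|^2/R_k$. By \eqref{band},
\[
\Delta(k)\le2\Lambda^{2r}S\,\E\|\Pi(g^*-g)\|^2+o(1).
\]
A given frequency lies in the band for a set of $k$ of $m$-measure at most $2S^{-1}\log\Lambda$. So \eqref{close} yields
\begin{equation}\label{Delta}
\int\Delta\,dm\le C_\Lambda\tau+o(1).
\end{equation}

\subsection*{Step 4. A conditionally Gaussian experiment}
Let $\PP$ be the joint law of $Y$ and all the variables of Step 2. Define another law $\QQ$, under which the variables of Step 2 keep their distribution. For $\omega_j$ in the band, $Y_j=a_jx^{[k]}_j+\epsilon\xi_j$. The other $Y_j$, $j\ge0$, are independent of each other and of everything else. They are centered Gaussian, circular for $j>0$, with variances $\epsilon^2+|a_j|^2\E|x_j|^2$.

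The Kullback--Leibler divergence of $\PP$ from $\QQ$ equals
\[
\mathrm{KL}(k)=\frac{\E\|A\Pi(x-x^{[k]})\|^2}{2\epsilon^2}
+\frac12\sum\nolimits'\log\big(1+\epsilon^{-2}|a_j|^2\E|x_j|^2\big),
\]
where $\sum'$ is over $j\ne0$ outside the band. The first term is at most $C_\Lambda k\Delta(k)$.

Put $q_j=CS|\omega_j|\,\E|g_j^*|^2$. Since $\epsilon^{-2}=Sk^\beta$, the $j$th logarithm is at most
\[
\log\big(1+q_j(k/|\omega_j|)^\beta\big)\le(1+q_j)\log\big(1+(k/|\omega_j|)^\beta\big).
\]
Let $e(\Lambda)$ be the integral of $\log(1+v^{-\beta})$ over $(0,1/\Lambda)\cup(\Lambda,\infty)$. It tends to zero as $\Lambda\to\infty$. Comparison with an integral gives
\[
k^{-1}\sum\nolimits'\log\big(1+(k/|\omega_j|)^\beta\big)\le e(\Lambda)+o(1).
\]
The substitution $v=|\omega_j|/k$ gives
\[
\int k^{-1}\sum\nolimits'q_j\log\big(1+(k/|\omega_j|)^\beta\big)\,m(dk)
\le e(\Lambda)\sum_{j\ne0}\frac{q_j}{S|\omega_j|}=Ce(\Lambda)\E M_1^2 .
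\]
Consequently
\begin{equation}\label{kl}
\int k^{-1}\mathrm{KL}(k)\,m(dk)\le C_Me(\Lambda)+C_\Lambda\tau+o(1),
\end{equation}
where $C_M$ does not depend on $\Lambda$, $\tau$ or $n$.

\subsection*{Step 5. The loss}
Let $\mathcal F$ be generated by the variables of generations below $i$ and by the volatilities of generation $i$. Let $\mathcal A$ be the set of active $\alpha$ with $1/b<\sigma_I<b$ and $k/b\le\omega_\alpha\le bk$. Put
\[
\mathcal L=\sum_{\alpha\in\mathcal A}\big(\langle\Pi\hat x_\epsilon,\phi_\alpha^*\rangle-\zeta_\alpha\big)^2 .
\]
By Bessel's inequality,
\begin{equation}\label{bes}
\|\hat x_\epsilon-x\|\ge\mathcal L^{1/2}-\|\Pi x-x^{[k]}\| .
\end{equation}

Under $\QQ$, given $\mathcal F$ and $Y$, the vector $(\zeta_\alpha)_{\alpha\in\mathcal A}$ is Gaussian with an $\mathcal F$-measurable covariance matrix $\Sigma$. It has at most $C_bk$ coordinates. Given $\mathcal F$ alone they are independent, with variances at most $C_bR_k/k$. Hence $\tr\Sigma^2\le C_bR_k^2/k$.

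By A and \eqref{leak}, $\|A\Pi\phi^*_\alpha\|^2\le\omega_\alpha^{-2\gamma}(1+o(1))$. Conditioning on all other active coefficients can only decrease a variance, so
\[
\Sigma_{\alpha\alpha}\ge\Big(\frac1{\Var(\zeta_\alpha|\mathcal F)}+\frac{\|A\Pi\phi_\alpha^*\|^2}{\epsilon^2}\Big)^{-1}
\ge\frac{(1-o(1))\,\epsilon^2\omega_\alpha^{2\gamma}}{1+(\omega_\alpha/k)^\beta/(\pi\sigma_I^2)} .
\]
On a cell $I$ the frequencies have multiplicity two and spacing $2\pi/|I|=o(k)$. Summing over $\alpha$, we get
\begin{equation}\label{trace}
\tr\Sigma\ge R_k\Big(\sum_I|I|F_b(\sigma_I)-o(1)\Big).
\end{equation}

For $\lambda>0$, whatever the conditional mean of the vector is,
\[
\E_\QQ\big[e^{\lambda(\tr\Sigma-\mathcal L)}\,\big|\,\mathcal F,Y\big]
\le e^{\lambda\tr\Sigma}\det(1+2\lambda\Sigma)^{-1/2}\le e^{\lambda^2\tr\Sigma^2}.
\]
Apply the entropy inequality $\E_\PP V\le\mathrm{KL}+\log\E_\QQ e^V$ to $V=\lambda(\tr\Sigma-\mathcal L)_+$ and optimize in $\lambda$. This gives
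\begin{equation}\label{dv}
R_k^{-1}\E_\PP(\tr\Sigma-\mathcal L)_+\le C_b\Big(\frac{\mathrm{KL}(k)+\log2}k\Big)^{1/2}.
\end{equation}

The function $y\mapsto(c_*\kappa-y_+^2)_+$ is nonincreasing and Lipschitz. By \eqref{lln} and \eqref{bes}--\eqref{dv}, the integrand in \eqref{goal} is at most
\[
(c_*\kappa-\E F_b(\bar\sigma_i))_++C_b\big(\mathrm{KL}(k)/k\big)^{1/2}+C\Delta(k)^{1/2}+o(1).
\]
By \eqref{disc}, \eqref{Delta} and \eqref{kl}, its integral is at most
\[
\eta+C_{b,M}\big(e(\Lambda)+C_\Lambda\tau\big)^{1/2}+o(1).
\]
Taking $\Lambda$ large and then $\tau$ small, we obtain \eqref{goal}. \qed

\section{\bf Proof of Theorem \ref{t2}}

Let $g=x^{(r)}$, and let $\KK\subset[S^{-1/\beta},\infty)$ be the image of $\mathcal E$. Then $m(\KK)\le1$. By monotone convergence we may assume that $\KK$ is bounded. We have to show that, in the iterated limit,
\[
\int_\KK R_k^{-1}\E_x\|\tilde x_\epsilon-x\|^2\,m(dk)\le c_*\kappa .
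\]
All estimates below are uniform in $x$ and $\KK$. The first term of \eqref{tra} estimates $\chi_0x$, and the series estimates $x-\chi_0x$. By Minkowski's inequality the two errors can be treated separately.

\subsection*{Step 1. High frequencies}
We use two known facts. First, if $y\sim N(d,s^2)$, then
\begin{equation}\label{soft}
\E(\soft(y,as)-d)^2\le s^2e^{-a^2/2}+\min\{d^2,(1+a^2)s^2\};
\end{equation}
see \cite{dj94} and \cite[Chapter 8]{jo}. Second, for $\Phi\in C_c^\infty(\mathbb R\setminus\{0\})$ the Littlewood--Paley function
\[
\mathcal Sg=\Big(\int_0^\infty|\Phi(D/k)g|^2\,\frac{dk}k\Big)^{1/2}
\]
is of weak type $(p,p)$ for $1\le p\le2$. This is the Calder\'on--Zygmund theorem for kernels with values in a Hilbert space \cite[Chapters II and IV]{st}. On $\mathbb T$ it implies $\|\mathcal Sg\|_q\le C\|g\|_p$ for $0<q<p$.

Fix $q\in(2\theta,p)$ and take $\Phi(\omega)=(i\omega)^{-r}(\chi(\omega)-\chi(2\omega))$. Then
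\[
\E y_l=R_k^{1/2}\Lambda_l^{-r}\sqrt S\,\Phi(D/(\Lambda_lk))g,\qquad s_l^2\le C\Lambda_l^{2\gamma+1}R_k .
\]
Use \eqref{soft} and the inequality $\min(d^2,a^2)\le|d|^qa^{2-q}$. The risk of the $l$th term of the series, divided by $R_k$, is at most
\[
C\Lambda_l^{-1}+C\Lambda_l^{\beta(\theta-q/2)}\log^2\Lambda_l\int_{\mathbb T}\big|\sqrt S\,\Phi(D/(\Lambda_lk))g\big|^q\,dt .
\]
The exponent $\beta(\theta-q/2)$ is negative. In particular, the series in \eqref{tra} converges in mean square. By H\"older's inequality, the $m$-integral over $\KK$ of the last integral is at most $\|\mathcal Sg\|_q^q\le C$. Summing square roots over $l$, we see that the contribution of the series tends to zero as $\Lambda\to\infty$, uniformly in $T$.

\subsection*{Step 2. Choice of the parameter}
For $k<\ell$ the first term of \eqref{tra} is unbiased for $\chi_0x$. Its variance is at most $C_\Lambda R_k(1+k^{-2\gamma-1})$. These $k$ contribute $O(S^{\theta-1})$, so we may assume that $\KK\subset[\ell,\infty)$.

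Fix an interval $J$, and let $\|\cdot\|_J$ and $\langle\cdot,\cdot\rangle_J$ refer to $L_2(J)$. Write $x^h-\chi_0x=b_h+z_h$, where $b_h$ is the bias and $z_h$ is centered. Note that $b_0=0$. Put $\mathcal L(h)=\|b_h+z_h\|_J^2$ and $\mathcal R(h)=\E\mathcal L(h)$. Then
\[
U_J(h)-\|z_0\|_J^2=\mathcal L(h)-2\langle b_h,z_0\rangle_J
-2\big(\langle z_h,z_0\rangle_J-\E\langle z_h,z_0\rangle_J\big).
\]
The covariance operator of $z_h$ in $L_2(J)$ has norm at most $C_\Lambda R_k/k$ and trace at most $C_\Lambda R_k|J|$. Hence each of the variables
\[
\mathcal L(h)-\mathcal R(h),\qquad U_J(h)-\|z_0\|_J^2-\mathcal R(h)
\]
has second moment at most $C_\Lambda(R_k/k)(\mathcal R(h)+R_k|J|)$.

Let $\Xi$ be the largest ratio of the square of such a variable to $\mathcal R(h)+R_k|J|$. The grid $\Gamma$ is finite, so $\E\Xi\le C_\Lambda R_k|J|/\ell$. For all $h$, both variables are bounded in modulus by
\[
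\ell^{-1/2}(\mathcal R(h)+R_k|J|)+\ell^{1/2}\Xi .
\]
Also $\min_h\mathcal R(h)\le\mathcal R(0)\le C_\Lambda R_k|J|$. Therefore the minimizer $\hat h$ of $U_J$ satisfies
\begin{equation}\label{oracle}
\E\mathcal L(\hat h)\le\min_h\mathcal R(h)+C_\Lambda\ell^{-1/2}R_k|J| .
\end{equation}

For $h=v/k$ we have $b_h=-k^{-r}\Psi_v(D/k)g$, and $\Var z_h(t)/R_k\to V_v$ as $k\to\infty$, where
\[
\Psi_v(\omega)=\frac{(i\omega)^{-r}|v\omega|^\beta}{1+|v\omega|^\beta}\chi(\omega/\Lambda),\qquad
V_v=\frac1\pi\int_0^\infty\frac{\omega^{2\gamma}\chi^2(\omega/\Lambda)}{(1+(v\omega)^\beta)^2}\,d\omega .
\]
For a family of functions $f=\{f_{v,k}\}$ with $f_{0,k}=0$, put
\[
\mathcal O(f)=\int_\KK\sum_J\min_{v\in\Gamma}\big(S\|f_{v,k}\|_J^2+|J|V_v\big)\,m(dk).
\]
In view of \eqref{oracle}, Theorem \ref{t2} reduces to the following deterministic statement.

\begin{proposition}\label{p1}
Let $f_{v,k}=\Psi_v(D/k)g$. For large $\Lambda$ and any $\ell$,
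\[
\limsup_{S\to\infty}\ \sup_{\Law(g)\in\G}\ \sup_\KK\ \mathcal O(f)\le(1+C/\Lambda)c_*\kappa+C/\Lambda,
\]
where $C$ depends only on $r$ and $\gamma$.
\end{proposition}

The remaining steps prove this proposition.

\subsection*{Step 3. The Tikhonov constant}
Dropping $\chi$ and evaluating two beta integrals, we get for $v>0$
\begin{equation}\label{beta}
\int_0^\infty|\Psi_v|^2\frac{d\omega}\omega\le B_v:=\frac{\pi\theta\,v^{2r}}{\beta\sin\pi\theta},\qquad
V_v\le\frac{(1-\theta)v^{-2\gamma-1}}{\beta\sin\pi\theta}.
\end{equation}
Put $B_0=0$. For $s>0$ the minimum of $\theta\pi sv^{2r}+(1-\theta)v^{-2\gamma-1}$ over $v>0$ equals $(\pi s)^\theta$. It is attained at $v_*=(\pi s)^{-1/\beta}$. Thus TRA reproduces the constant $c_*$ of the lower bound. For large $\Lambda$ and all $s\ge0$,
\begin{equation}\label{grid}
\min_{v\in\Gamma}(B_vs+V_v)\le(1+C/\Lambda)c_*s^\theta+C/\Lambda .
\end{equation}
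Indeed, if $\Lambda^{-2}\le v_*\le\Lambda$, take the grid point nearest to $v_*$. If $v_*>\Lambda$ or $s=0$, take $v=\Lambda$. If $v_*<\Lambda^{-2}$, take $v=0$ and note that $V_0\le C\Lambda^{2\gamma+1}\le c_*s^\theta$.

\subsection*{Step 4. Reduction to a bounded derivative}
In Steps 4 and 5 the constants may depend on $\Lambda$ and $\ell$, except in the expression $C/\Lambda$. For two families $f,f'$ and $t\in J$ put
\[
d(k,t)=\max_v(S/|J|)^{1/2}\|f_{v,k}-f'_{v,k}\|_J .
\]
The square root of $\min_v(S|J|^{-1}\|f_{v,k}\|_J^2+V_v)$ is bounded by $V_0^{1/2}$. It changes by at most $d(k,t)$ when $f$ is replaced by $f'$. Hence
\begin{equation}\label{stab}
|\mathcal O(f)-\mathcal O(f')|\le C\int_\KK\int_{\mathbb T}\min\{1,d(k,t)\}\,dt\,m(dk).
\end{equation}

Since $\beta-r>1$, the functions $\Psi_v$ and $\omega\Psi_v$ have integrable second derivatives. They also have compact support. So the kernel $\psi_v$ with Fourier transform $\Psi_v$ satisfies
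\begin{equation}\label{decay}
|\psi_v(t)|+|\psi_v'(t)|\le C(1+|t|)^{-2},\qquad\int\psi_v=0 .
\end{equation}
Let $\psi_{v,k}$ be the periodization of $k\psi_v(kt)$, so that $f_{v,k}=\psi_{v,k}*g$.

Make the Calder\'on--Zygmund decomposition at a level $\lambda>\|g\|_1$. Let $Q$ run through the maximal dyadic intervals on which the mean of $|g|$ exceeds $\lambda$. Let $g^\circ$ be obtained by averaging $g$ on each $Q$. Then $|g^\circ|\le2\lambda$, and $\Law(g^\circ)\in\G$ by B1. The functions $g_Q=(g-g^\circ)\mathbf 1_Q$ have mean zero, and $\sum_Q\|g_Q\|_1\le2\|g\|_1$. The union of the tripled intervals $3Q$ has measure at most $3\|g\|_1/\lambda$.

By \eqref{decay},
\[
\int_{\mathbb T\setminus3Q}\ \sup_{|t'-t|\le\ell/k}|\psi_{v,k}*g_Q(t')|\,dt
\le C\|g_Q\|_1\min\big\{k|Q|,(k|Q|)^{-1}\big\}.
\]
The first bound in the minimum uses $\int g_Q=0$ and the estimate for $\psi_v'$. The second uses the decay of $\psi_v$. The integral of the minimum with respect to $dk/k$ equals $2$. So, by \eqref{stab}, replacing $g$ by $g^\circ$ changes $\mathcal O$ by at most $C(\lambda^{-1}+S^{-1/2})$.

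Next fix $\eta>0$. Truncate $\psi_v$ smoothly far from the origin and correct its mean. By \eqref{decay}, this gives real kernels $\psi^\circ_v\in C_c^\infty(\mathbb R)$ with mean zero and $\psi_0^\circ=0$, whose Fourier transforms satisfy
\begin{equation}\label{cald}
\int_0^\infty|\Psi_v-\Psi_v^\circ|^2\frac{d\omega}\omega\le\eta^2,\qquad
\int_0^\infty|\Psi_v^\circ|^2\frac{d\omega}\omega\le(1+1/\Lambda)B_v .
\end{equation}
By Parseval's identity and \eqref{stab}, replacing $\psi_v$ by $\psi_v^\circ$ changes $\mathcal O$ by at most $C\lambda\eta$. It remains to consider $f^\circ_{v,k}=\psi^\circ_{v,k}*g^\circ$.

\subsection*{Step 5. Reduction to a martingale}
Let $\DD_l$ be the partition of $\mathbb T$ into dyadic intervals of length $2^{-l}$. Take a large perfect square $N$ and an offset $j_0\in\{1,\dots,N\}$. Put $n_0=0$, $n_i=j_0+(i-1)N$ for $i\ge1$, and
\[
\KK_i=\KK\cap\big[2^{n_{i-1}+\sqrt N},\,2^{n_i-\sqrt N}\big],\qquad w_i=m(\KK_i).
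\]
Then $w_i\le N/S$ and $\sum w_i\le1$, and only finitely many $\KK_i$ are nonempty. Averaging over the offsets, we can choose $j_0$ so that
\begin{equation}\label{offset}
m\Big(\KK\setminus\bigcup_i\KK_i\Big)\le2/\sqrt N+\sqrt N/S .
\end{equation}
With expectations under Lebesgue measure, define
\[
g^i=\E[g^\circ|\DD_{n_i}],\qquad\Delta_i=g^i-g^{i-1},\qquad e_i=\E[\Delta_i^2|\DD_{n_{i-1}}].
\]

Let $k\in\KK_i$. For large $N$, each $J$ lies in one interval $I\in\DD_{n_{i-1}}$. Suppose that the distance from $J$ to the ends of $I$ exceeds the radius of the supports of the kernels $\psi^\circ_{v,k}$. These kernels annihilate constants, so on $J$
\begin{equation}\label{split}
f^\circ_{v,k}=\psi^\circ_{v,k}*(\Delta_i\mathbf 1_I)+\psi^\circ_{v,k}*(g^\circ-g^i).
\end{equation}
The other intervals $J$ have total length at most $C_\eta2^{-\sqrt N}$.

We now bound the last term of \eqref{split}. Let $\delta_l=\E[g^\circ|\DD_{l+1}]-\E[g^\circ|\DD_l]$. This function has a primitive of norm at most $2^{-l}\|\delta_l\|$. Hence $\|\psi^\circ_{v,k}*\delta_l\|\le C_\eta k2^{-l}\|\delta_l\|$. By the Cauchy--Schwarz inequality,
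\begin{align*}
\sum_i\int_{\KK_i}\|\psi^\circ_{v,k}*(g^\circ-g^i)\|^2\,\frac{dk}k
&\le C_\eta4^{-\sqrt N}\sum_i\sum_{l\ge n_i}2^{n_i-l}\|\delta_l\|^2\\
&\le C_\eta4^{-\sqrt N}\lambda^2 .
\end{align*}
By \eqref{stab} and \eqref{offset}, we may therefore restrict the integral to $\bigcup\KK_i$ and replace $f^\circ_{v,k}$ on $I$ by the first term of \eqref{split}. The error is at most $C_{\eta,\lambda}(N^{-1/2}+\sqrt N/S)$.

Now use one value of $v$ for all $k\in\KK_i$ and all $J\subset I$. By Parseval's identity and \eqref{cald}, the pair $(i,I)$ contributes at most
\[
|I|\min_{v\in\Gamma}\big((1+1/\Lambda)B_ve_i+w_iV_v\big),
\]
where $e_i$ is evaluated on $I$. Applying \eqref{grid} with $s=e_i/w_i$ whenever $w_i>0$, we obtain
\begin{equation}\label{Omart}
\mathcal O(f^\circ)\le(1+C/\Lambda)c_*\sum_iw_i^{1-\theta}\E e_i^\theta+C/\Lambda
+C_{\eta,\lambda}\big(N^{-1/2}+\sqrt N/S\big).
\end{equation}

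\subsection*{Step 6. Passage to continuous time}
We show that for every $n$
\begin{equation}\label{embed}
\sum_{i=1}^nw_i^{1-\theta}\E e_i^\theta\le\kappa+C\lambda^{2\theta}\big(2^N\max_iw_i\big)^{(1-\theta)/2}.
\end{equation}
The argument uses only $w_i\ge0$ and $\sum w_i\le1$. By continuity we may assume that all $w_i$ are positive.

Given the past, each increment $\delta_l$ takes two opposite values with equal probabilities. Realize it by running a Brownian motion $W$ until it leaves the corresponding symmetric interval. When the increment is zero, choose the next dyadic interval by an independent coin toss. This realizes $(g^i)$ as $(W_{\tau_i})$ for stopping times $0=\tau_0\le\dots\le\tau_n$, and $|W|\le2\lambda$ up to time $\tau_n$.

Given the past at stage $i-1$, the variable $\tau_i-\tau_{i-1}$ has mean $e_i$. An interval of $\DD_{n_{i-1}}$ contains at most $2^N$ intervals of $\DD_{n_i}$, so $\Delta_i^2\le2^Ne_i$. By the Burkholder--Davis--Gundy inequality, the conditional second moment of $\tau_i-\tau_{i-1}$ is at most $C2^Ne_i^2$.

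Introduce a new clock that runs at speed $w_i/e_i$ on $(\tau_{i-1},\tau_i]$. This interval is empty when $e_i=0$. At time $\tau_n$ the clock shows
\[
U=\sum_{i:\,e_i>0}w_i(\tau_i-\tau_{i-1})/e_i .
\]
The conditional means of the summands add up to at most $1$. Their conditional variances add up to at most $C2^N\max w_i$. Thus $\E(U-1)_+\le(C2^N\max w_i)^{1/2}$.

Let $M_u$, $u\ge0$, be the motion $W$ stopped at $\tau_n$ and read on the new clock. It is a bounded continuous martingale. Its squared volatility is $e_i/w_i$ during stage $i$ and zero after time $U$. Therefore
\[
\E\int_0^\infty\sigma_u^{2\theta}du=\sum_iw_i^{1-\theta}\E e_i^\theta,\qquad
\E\int_0^\infty\sigma_u^2\,du\le4\lambda^2 .
\]
The variable $M_1$ is a conditional expectation of $W_{\tau_n}$, so its law is in $\G$ by B1. Hence the part of the first integral over $[0,1]$ is at most $\kappa$. By H\"older's inequality the rest is at most $(4\lambda^2)^\theta(\E(U-1)_+)^{1-\theta}$. This proves \eqref{embed}.

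Insert \eqref{embed} into \eqref{Omart}, recall that $w_i\le N/S$, and add the errors of Step 4. Let $S\to\infty$, then $N\to\infty$, then $\eta\to0$, and finally $\lambda\to\infty$. This proves Proposition \ref{p1} and Theorem \ref{t2}. \qed

\section{\bf Proof of Theorem \ref{t3}}

We use the verification method of stochastic control. Case (a) is in essence the problem solved in \cite{bz}, and the optimizer in (d) is the Bass martingale studied in \cite{bbhk}. The proofs are included for completeness.

For $w,\tau>0$, the inequality of arithmetic and geometric means gives
\[
\sigma^{2\theta}\le\theta\sigma^2(\tau/w)^{1-\theta}+(1-\theta)(w/\tau)^\theta,
\]
with equality if $\sigma^2=w/\tau$. Suppose that functions $V(\tau,z)$ and $w(\tau,z)>0$ satisfy
\begin{equation}\label{hjb}
V_\tau=(1-\theta)(w/\tau)^\theta,\qquad V_{zz}=-2\theta(\tau/w)^{1-\theta}.
\end{equation}
By It\^o's formula, for $M\in\mathcal M$ the process
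\begin{equation}\label{super}
V(1-u,M_u)+\int_0^u\sigma_s^{2\theta}ds,\qquad u<1,
\end{equation}
is a local supermartingale as long as $M$ stays in the domain where \eqref{hjb} holds. It is a local martingale for the diffusion
\begin{equation}\label{sde}
dM_u=\Big(\frac{w(1-u,M_u)}{1-u}\Big)^{1/2}dW_u,\qquad M_0=0 .
\end{equation}

\subsection*{Cases (a) and (b)}
The martingale lives in $[-L,L]$ or in $[-L,\infty)$ respectively. It is constant after reaching an endpoint. The functions $V=\tau^{1-\theta}v(z)$ and $w=v^{1/\theta}$ solve \eqref{hjb} if
\[
v''=-2\theta v^{1-1/\theta}.
\]
In case (b) take $v(z)=\big((z+L)^2/(1-2\theta)\big)^\theta$. In case (a) take the even positive solution vanishing at $\pm L$. It is determined by the first integral
\[
(v')^2=4\theta\int_v^{v(0)}y^{1-1/\theta}dy,
\]
which gives $L=v(0)^{1/(2\theta)}I_\theta/(2\sqrt\theta)$. In both cases $v(0)^{1/\theta}$ is the stated value of $P_*$.

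Since $V\ge0$, localization in \eqref{super} gives $\kappa\le v(0)$. For the converse, take a compact interval $[z_-,z_+]$ around $0$ in the interior of the domain. Stop the diffusion \eqref{sde} when it leaves this interval, or at time $1-\eta$ if that comes first. Letting $\eta\to0$, we get
\[
\kappa\ge v(0)-v(z_-)-v(z_+)\frac L{z_++L},
\]
because the last fraction bounds the probability of reaching $z_+$. Both subtracted terms tend to zero as the interval exhausts the domain. In case (b) this uses $2\theta<1$.

\subsection*{Case (c)}
Put $a=(1-\theta)/(1-2\theta)$ and
\begin{gather*}
w(\tau,z)=\tau^{2a}+\frac{z^2}{1-2\theta},\\
V(\tau,z)=\tau^{1-\theta}\Big((1-2\theta)w(\tau,z)^\theta-2\theta z\int_0^zw(\tau,y)^{\theta-1}dy\Big).
\end{gather*}
Then $V_z=-2\theta\tau^{1-\theta}\int_0^zw^{\theta-1}dy$, which gives the second equation in \eqref{hjb}. Also $V(\tau,z)=\tau^aV(1,z\tau^{-a})$. Hence
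\[
\tau V_\tau=a(V-zV_z)=(1-\theta)\tau^{1-\theta}w^\theta,
\]
which is the first equation. The number
\[
\lambda=2\theta\tau^{1-\theta}\int_0^\infty w^{\theta-1}dy
=\theta\sqrt{1-2\theta}\;\mathrm B\Big(\frac12,\frac12-\theta\Big)
\]
does not depend on $\tau$. We have $|V_z|\le\lambda$ and
\[
V+\lambda|z|=\tau^{1-\theta}\Big((1-2\theta)w^\theta+2\theta|z|\int_{|z|}^\infty w^{\theta-1}dy\Big).
\]
So, for $\tau\le1$,
\begin{equation}\label{two}
0\le V(\tau,z)+\lambda|z|\le C\tau^{1-\theta}(1+|z|^{2\theta}).
\end{equation}

By scaling, $P_*=P_1L^2$ for some constant $P_1$. Consequently, for $\lambda'>0$,
\begin{align*}
H(\lambda')&:=\sup_{M\in\mathcal M}\E\Big(\int_0^1\sigma_u^{2\theta}du-\lambda'|M_1|\Big)\\
&=\sup_{L\ge0}\big((P_1L^2)^\theta-\lambda'L\big)
=(1-2\theta)\Big(\frac{2\theta\sqrt{P_1}}{\lambda'}\Big)^{2\theta/(1-2\theta)}.
\end{align*}
Since $V_z$ is bounded, \eqref{super} is a true supermartingale. The left inequality in \eqref{two} then gives $H(\lambda)\le V(1,0)=1-2\theta$.

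Now stop the diffusion \eqref{sde} when $|M|$ reaches a level $z_+\ge1$, or at time $1-\eta$ if that comes first. The level is reached with probability at most $\E|M_1|/z_+$. The right inequality in \eqref{two} gives
\[
\E\int_0^1\sigma_u^{2\theta}du\ge1-2\theta+\big(\lambda-Cz_+^{2\theta-1}\big)\E|M_1|-C\eta^{1-\theta}z_+^{2\theta}.
\]
Taking $z_+$ large and letting $\eta\to0$, we get $H(\lambda')\ge1-2\theta$ for every $\lambda'<\lambda$. Therefore $2\theta\sqrt{P_1}=\lambda$, which is (c).

\subsection*{Case (d)}
On an extended space write $dM=\sigma\,dW$. Then
\[
\E\int_0^1\sigma_u\,du=\E M_1W_1\le L(\E|W_1|^{q'})^{1/q'}.
\]
Take $M_u=\E[f(W_1)|W_u]$, where $f(z)=c\,\sign(z)|z|^{q'-1}$ and $\E|f(W_1)|^q=L^q$. The function $f$ is increasing, so the integrand of $M$ with respect to $W$ is nonnegative. For this martingale equality holds. \qed

\end{document}
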